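\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EP}{\textsf{EP}}
\newcommand{\DEP}{\textsf{DEP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\arr}{\mathrm{arr}}

\title{Behavior-Based Evacuation with $q$ Types of Evacuees\\ Has Approximation Threshold Exactly $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazumdar, Pal, Parisi and Subrahmanian proved that it is NP-hard to maximize the expected number of people who leave a building by a deadline under a behavior model. In their proof, the whole population refuses to move unless the plan solves a disjoint paths problem. We consider a much simpler behavior: each person follows the plan after a random personal delay that does not depend on the plan. Suppose that there are $q$ different delay distributions, that edges take unit time, and that people can wait in their rooms until after the deadline. We show that, unless P${}={}$NP, the best approximation ratio achievable in polynomial time is exactly $q$. The lower bound $q-\varepsilon$ holds with one exit, unit edge capacities, a constant deadline, and $q$ fixed distributions that take at most two values each. When $q$ is unbounded, the best ratio for a population $P$ lies between $\Omega(\log|P|/\log\log|P|)$ and $O(\log^2|P|)$. Deterministic delays admit the ratio $\lceil\log_2(q+1)\rceil$, but no approximation scheme.
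\end{abstract}

\section{Introduction}

When an alarm sounds, the occupants of a building do not all react alike. Trained staff may leave at once, while visitors hesitate and some people miss the alarm altogether. A plan that reserves a corridor for someone who will react too late takes that corridor away from someone who could have used it.

Mazumdar, Pal, Parisi and Subrahmanian~\cite{MPPS} formalized planning under such behavior as the Evacuation Problem (\EP). Their main complexity theorem says that its decision version is NP-hard. The behavior model in their reduction inspects the entire plan. It holds everybody back until the deadline unless the routes are edge-disjoint and lead to prescribed exits. The difficulty is thus placed inside the behavior model. The theorem does not say how hard it is to plan for ordinary behavior, or what guarantee a fast algorithm can offer there. The same paper names individual differences in behavior as a challenge that it leaves aside.

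In this paper, we answer these questions for the individual version of the Delayed Behavior Model of~\cite{MPPS}. \emph{Every evacuee follows the assigned itinerary, after a random delay whose distribution depends only on the evacuee's type.} With $q$ types, an obvious strategy is to plan optimally for one type and let all the others wait. When waiting is possible, the best of these $q$ plans is within a factor $q$ of the optimum. Our main result, Theorem~\ref{thm:main}, is that \emph{it is NP-hard to guarantee any smaller constant factor}, for every $q\ge2$. The delay distributions and the deadline are fixed in advance, so only the building and the positions of its occupants vary.

The construction also strengthens the restricted hardness result of~\cite{MPPS}, which has unit edges, two occupied vertices and deterministic behavior. We keep all three restrictions and prove hardness of approximation when the only deviation from the plan is that some people start one step late. Finally, we give algorithms with logarithmic and polylogarithmic ratios for populations with many types.

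\section{Related Work}

The closest work is~\cite{MPPS}. Its Theorem~1 and Corollary~2 are proved by reduction from two-commodity integral flow~\cite{EIS}. The optimum in that reduction is either $|P|$ or $0$, so approximation guarantees require a restricted class of behaviors. The paper proposes two such classes, the Delayed and the Nearest Exit Behavior Models (DBM and NEBM). It treats them by an integer program and by a heuristic without a proven ratio. Earlier, Mishra et al.~\cite{MMP} analyzed a simple randomized behavior model.

Interchangeable evacuees can be routed by a flow in a time-expanded network~\cite{FF,YL}. Our exact algorithm for one type is a routine use of this method. Golin et al.~\cite{GKQ} proved inapproximability for flows over time that must be unsplittable or confluent. Gottschalk et al.~\cite{Got} studied adversarial delays on edges. We impose no restriction on the routes, and our delays belong to people.

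In multi-agent path finding, Ma et al.\ showed that the makespan is hard to approximate below $4/3$ even with two teams~\cite{Ma16}, and that maximizing the number of punctual agents is NP-hard~\cite{Ma18}. Their agents or teams have prescribed destinations, whereas an evacuee may use any exit.

Our reduction borrows two ideas. Letting one commodity choose a solution while another checks it goes back to Even, Itai and Shamir~\cite{EIS}. Placing a hard crossing at every node of a half-grid is due to Guruswami et al.~\cite{GKRSY}, and was used for single-sink problems in~\cite{SV,GKQ}. Those crossings are instances of two disjoint paths problems. They cannot be used in the acyclic networks that we need, where the two disjoint paths problem is easy~\cite{FHW}. Chalermsook et al.~\cite{CLN} overcame this obstacle with a growing number of commodities. Our main technical contribution is an acyclic crossing of constant depth for just two commodities (Lemma~\ref{lem:cross}).

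Individual deadlines give a triangular pattern of demands, for which Chekuri et al.~\cite{CKKV} proved a logarithmic flow-cut gap (see also~\cite{CM}). Lemma~\ref{lem:halve} is an integral counterpart, proved by the natural halving argument. Table~\ref{tab} summarizes our results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|}\hline
Behavior & Instances & Hardness & Algorithm\\\hline
Inspects the whole plan \cite{MPPS} & all & NP-hard & no proven ratio\\\hline
One type; DBM; NEBM & all & --- & exact\\\hline
$q\ge2$ fixed types & sheltered & $q-\varepsilon$ & $q$\\\hline
Any number of types & sheltered & $\Omega(\log|P|/\log\log|P|)$ & $O(\log^2|P|)$\\\hline
$q\ge 2$ deterministic types & sheltered & $1+\Omega(1)$ & $\lceil\log_2(q+1)\rceil$\\\hline
Two deterministic types & all & $|P|^{\Omega(1)}$ & ---\\\hline
\end{tabular}
\caption{Approximability of \EP\ with unit travel times. Sheltered instances are defined in Definition~\ref{def:shelter}.}
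\label{tab}
\end{table}

\section{Evacuation Framework with Personal Delays}

\subsection{Buildings and Schedules}

We use the framework of~\cite{MPPS}. A \emph{building graph} $G=\langle V,E,EX,c,d\rangle$ is an undirected graph with exits $EX\subset V$, positive integer capacities $c$ on vertices and edges, and travel times $d$. \emph{Throughout the paper, $d(e)=1$ for every edge}, so a long corridor is a chain of vertices. The people $P$ have given initial positions, and each exit has capacity at least $|P|$. Time runs through $0,\dots,t_{\max}$. Since schedules are listed step by step, $t_{\max}$ is given in unary. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[Schedules]
A \emph{place} is a vertex or an edge. A \emph{weak evacuation schedule} (WES) gives each person a place at each time, beginning with the initial position. In one step a person stays, moves between a vertex and an incident edge, or crosses an edge to an adjacent vertex. Nobody leaves an exit. A WES is \emph{strong} (an SES) if no place ever holds more people than its capacity and everybody is at an exit at time $t_{\max}$.
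\end{definition}

Example~3 of~\cite{MPPS} also limits to $c(e)$ the number of people who cross $e$ in one step, although the formal definition there does not. All our results hold both with and without this \emph{crossing limit}.

A \emph{behavior model} $\beta$ maps each SES $es$ to a distribution over WESs. For a deadline $D\le t_{\max}$, the value $\mathbb E[N_{es}(D)]$ is the expected number of people at exits at time $D$ under $\beta(es)$. \EP\ asks for an SES of maximum value $\OPT$, and its decision version \DEP\ asks whether $\OPT\ge K$. A $\rho$-approximation algorithm returns an SES of value at least $\OPT/\rho$.

\subsection{Personal Delays}

\begin{definition}[Personal delay model]
Each person $p$ has a random delay $\tau_p\in\{0,1,\dots\}$, whose distribution is given by a table of rational probabilities and is called the \emph{type} of $p$. Given $es$, person $p$ is at time $t$ in the place that $es$ prescribes for time $\max\{0,t-\tau_p\}$.
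\end{definition}

This is a behavior model in the above sense. The DBM of~\cite{MPPS} is the case where everybody has the same random delay. Let $\arr(p)$ be the time at which $p$ reaches an exit in $es$. By linearity of expectation,
\begin{equation}\label{eq:value}
\mathbb E[N_{es}(D)]=\sum_{p\in P}u_p(\arr(p)),\qquad u_p(t)=\Pr[\tau_p\le D-t].
\end{equation}
In particular, correlations between the delays do not matter.

\begin{example}
Two people share a room, which is joined to the exit through one vertex of capacity $1$. Let $D=3$. Person $p_1$ has no delay. Person $p_2$ has delay $1$ with probability $0.8$ and delay $3$ otherwise. Sending $p_1$ first has value $1$, and sending $p_2$ first has value $1.8$.
\end{example}

\begin{definition}[Sheltered instance]\label{def:shelter}
An instance is \emph{sheltered} if every person starts at a vertex of capacity at least $|P|$ from which an exit can be reached, and $t_{\max}\ge D+|P||V|$.
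\end{definition}

In a sheltered instance, people can wait without blocking anyone and leave after the deadline. Corollary~\ref{cor:det} shows that some assumption of this kind is necessary for a constant ratio.

\section{Hardness of Approximating the Evacuation Problem}

We say that \EP\ is \emph{NP-hard to approximate within $\rho$} if it is NP-hard to distinguish $\OPT\ge K$ from $\OPT<K/\rho$. This implies that \DEP\ is NP-hard. The following is our main theorem. Theorem~\ref{thm:alg} gives the matching algorithm.

\begin{theorem}\label{thm:main}
For every integer $q\ge2$ and every $\varepsilon\in(0,1)$ there are a deadline $D$ and $q$ types, each taking at most two values, for which \EP\ is NP-hard to approximate within $q-\varepsilon$. This holds on sheltered instances with one exit, $q$ initially occupied vertices, and $c(e)=d(e)=1$ for every edge.
\end{theorem}

We first prepare two standard tools. We then build a network in which two crowds can cross only if a given graph has a large independent set. Finally, we make $q$ crowds cross pairwise. Throughout this section $1/\delta\ge2$ is an integer.

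\subsection{Independent Sets and Tests}

A regular undirected multigraph, with loops allowed, is a \emph{$\sigma$-expander} if all eigenvalues of its transition matrix except the top one have absolute value at most $\sigma$. We use three known facts.
\begin{enumerate}
\item[(F1)] For some $\varepsilon_0>0$, 3SAT reduces in polynomial time to 3CNF formulas in which each variable occurs in at most five clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment satisfies at most a $1-\varepsilon_0$ fraction of the new clauses~\cite{ALMSS,Feige}.
\item[(F2)] There are constants $g_0$ and $\sigma_0<1$ such that a $g_0$-regular $\sigma_0$-expander on any given number of vertices can be built in polynomial time~\cite[Section~2]{Dinur}. By adding loops we may assume that $g_0$ is a power of two. The $s$-th power of this graph is a $g_0^s$-regular $\sigma_0^s$-expander.
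\item[(F3)] In a $\sigma$-expander, a uniformly random walk of $s$ steps lies entirely in a given set of density $\mu$ with probability at most $(\mu+\sigma)^s$~\cite[Theorem~3.6]{HLW}.
\end{enumerate}

The next lemma is the known combination of the graph of Feige et al.~\cite{FGLSS} with expander walks~\cite{AFWZ}. We include the proof to fix the parameters. As usual, $\alpha$ denotes the independence number.

\begin{lemma}\label{lem:is}
There is an integer $\Delta=\delta^{-O(1)}$, depending only on $\delta$, with the following property. From a 3CNF formula $\varphi$ one can construct, in time polynomial in $|\varphi|$ and $1/\delta$, an integer $k\ge1$ and a graph $\Gamma$ with $m$ edges such that
\begin{equation}\label{eq:adm}
\Gamma\text{ has maximum degree at most }\Delta,\qquad k\le m\le\Delta^2k.
\end{equation}
If $\varphi$ is satisfiable then $\alpha(\Gamma)\ge k$. Otherwise $\alpha(\Gamma)\le\delta k/4$.
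\end{lemma}

\begin{proof}
Apply (F1), and put a constant-degree $(\varepsilon_0/2)$-expander on the clauses. Choose $s=O(\log(1/\delta))$ with $(1-\varepsilon_0/2)^s\le\delta/4$, and let $k$ be the number of $s$-step walks. If the clauses on some walk cannot be satisfied together, then $\varphi$ is unsatisfiable, and we output instead $k=4/\delta$ and the complete graph $K_k$.

Otherwise, a vertex of $\Gamma$ consists of a walk, an assignment to its variables that satisfies its clauses, and one extra bit. Two distinct vertices are adjacent if they have the same walk or inconsistent assignments. Then $\alpha(\Gamma)$ is the largest number of walks satisfied by one assignment, and (F3) gives the gap. Each walk has between $2$ and $2^{O(s)}$ vertices, which form a clique, and it shares a variable with $2^{O(s)}$ walks. This gives~\eqref{eq:adm}.
\end{proof}

We call a pair $(\Gamma,k)$ satisfying~\eqref{eq:adm} \emph{positive} if $\alpha(\Gamma)\ge k$ and \emph{negative} if $\alpha(\Gamma)\le\delta k/4$. Taking $n$ disjoint copies of $\Gamma$ and replacing $k$ by $nk$ preserves \eqref{eq:adm} and both properties. Put
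\[
\gamma=\frac{\delta}{4\Delta^2},\qquad H=\frac{8}{\gamma\delta}.
\]

\begin{lemma}\label{lem:tests}
There is an integer $g=\delta^{-O(1)}$, depending only on $\delta$, for which one can construct in polynomial time a list $Z$ of $mg^2$ \emph{tests} $z=(e_1(z),\dots,e_H(z))\in E(\Gamma)^H$ such that:
\begin{enumerate}
\item[(i)] for each $h$, every edge equals $e_h(z)$ for exactly $g^2$ tests;
\item[(ii)] if $F_1,\dots,F_H\subseteq E(\Gamma)$ and $\sum_h|F_h|\ge\gamma Hm$, then all but at most $\delta|Z|/4$ tests have $e_h(z)\in F_h$ for some $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F2), take a $g$-regular $\sigma$-expander on the set $E(\Gamma)$, where $\sigma^2\le\gamma^2\delta/8$ and $g\ge H$ is a power of two. Index the neighbors of each element by the field $\mathbb F_g$, and fix distinct $\xi_1,\dots,\xi_H\in\mathbb F_g$. For $z=(e,\eta,\eta')\in E(\Gamma)\times\mathbb F_g^2$, let $e_h(z)$ be the neighbor of $e$ with index $\eta\xi_h+\eta'$. Regularity gives (i).

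For (ii), choose $z$ uniformly and let $Y_h$ indicate that $e_h(z)\in F_h$. Then $Y=\sum_hY_h$ has mean at least $\gamma H$. Given $e$, two different coordinates of $z$ are independent random neighbors of $e$. Hence, if $M$ is the transition matrix and $h\ne h'$,
\[
\mathbb E[Y_hY_{h'}]=\mathbb E_e\big[(M1_{F_h})(e)\,(M1_{F_{h'}})(e)\big]\le\mathbb E[Y_h]\,\mathbb E[Y_{h'}]+\sigma^2.
\]
So $\operatorname{Var}Y\le\mathbb E[Y]+H^2\sigma^2$. Chebyshev's inequality gives $\Pr[Y=0]\le 1/(\gamma H)+\sigma^2/\gamma^2\le\delta/4$.
\end{proof}

\subsection{The Crossing Network}

A \emph{network} is an acyclic digraph with vertex capacities. A \emph{packing} is a multiset of directed paths in which the number of paths through each vertex is at most its capacity. Put
\[
R=16H/\delta,\qquad \lambda=\Delta^2g^2R^2,\qquad C=2\Delta Hg^2,\qquad L_0=4RH(C+1).
\]
These integers depend only on $\delta$ and are bounded by $\delta^{-O(1)}$.

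\begin{lemma}\label{lem:cross}
Let $(\Gamma,k)$ satisfy~\eqref{eq:adm}, let $a=Hk$, and let $b\ge\lambda a$ be an integer. In time polynomial in $|\Gamma|$ and $b$ one can construct a network whose sources are $x,y$, whose sinks are $x',y'$, and whose paths have at most $L_0b/a$ arcs. The vertices $x,x'$ have capacity $a$, and $y,y'$ have capacity $b$. Call $x$--$x'$ paths \emph{red} and $y$--$y'$ paths \emph{blue}. Then:
\begin{enumerate}
\item[(i)] There is a packing of $b$ blue paths. If $(\Gamma,k)$ is positive, there is a packing of $a$ red and $b$ blue paths.
\item[(ii)] If $(\Gamma,k)$ is negative, every packing with at least $\delta a$ red paths has at most $\delta b$ blue paths.
\end{enumerate}
\end{lemma}

The red paths will choose vertices of $\Gamma$, and the blue paths will test whether the chosen vertices are independent. The difficulty is that a path can switch to a route meant for the other color. A red path can switch only a few times, so we repeat all tests in many rounds. Blue routes are made so wide that few blue paths can escape along the red routes that meet them.

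\begin{proof}
Take $Z$ from Lemma~\ref{lem:tests} and let $B=\lceil b/(|Z|R)\rceil$. Since $|Z|R^2\le\lambda k\le b$ and $|Z|R\ge kR\ge2a$, we have
\begin{equation}\label{eq:B}
b\le|Z|RB\le2b,\qquad R\le B\le b/a.
\end{equation}
Two tests \emph{clash} if their $h$-th edges have a common endpoint for some $h$. By Lemma~\ref{lem:tests}(i), a test clashes with fewer than $C$ others. Greedily choose ranks $\chi(z)\in[C]$ so that clashing tests have different ranks.

\emph{Lanes.} For each test $z$ and each \emph{round} $r\in[R]$ we create a \emph{lane} $(z,r)$. It has \emph{junctions} $J_0,\dots,J_H$ of capacity $B$, with arcs $y\to J_0$ and $J_H\to y'$. For each \emph{stage} $h\in[H]$ it has two \emph{blocks}, one for each endpoint of $e_h(z)$. A block is a directed path on $B$ vertices of capacity $1$. Every vertex of these two blocks has an arc from $J_{h-1}$ and an arc to $J_h$.

\emph{Tracks.} For each $h\in[H]$ and $v\in V(\Gamma)$ we add arcs to form an $x$--$x'$ path, called the \emph{track} $(h,v)$. For $r=1,\dots,R$ in turn, the track first visits a new vertex of capacity $1$, its \emph{marker} for round $r$. It then runs through all blocks of round $r$ and stage $h$ that belong to the endpoint $v$, in increasing order of the ranks of their tests. These ranks are distinct. Every block lies on exactly one track, so the tracks are internally disjoint.

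\emph{Depth.} Label the markers of round $r$ by $(r,0,0)$. In lane $(z,r)$, label $J_h$ by $(r,\chi(z),h(B+1))$, and label the $i$-th vertex of a stage-$h$ block by $(r,\chi(z),(h-1)(B+1)+i)$. Each arc between labeled vertices increases the label lexicographically. So the digraph is acyclic, and a path has at most $R(C+1)(H(B+1)+1)+1\le L_0B\le L_0b/a$ arcs.

(i) Let $I$ be an independent set of size at most $k$, and use the tracks $(h,v)$ with $h\in[H]$ and $v\in I$ as red paths. At every stage of every lane, at least one block remains free. Each lane therefore carries $B$ blue paths, the $i$-th of which uses the $i$-th vertex of a free block at each stage. By~\eqref{eq:B} we can keep $b$ of these paths. The two claims are the cases $I=\emptyset$ and $|I|=k$.

(ii) Consider a packing with $n\ge\delta a$ red paths. A red path can leave a track of stage $h$ only through a junction $J_h$, and it then enters a track of stage $h+1$. So it visits at most $H$ junctions. Call a round \emph{bad} if more than $n/2$ red paths visit a junction of that round. There are at most $2H$ bad rounds.

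Fix a round $r$ that is not bad. A red path begins with a marker of round $1$, ends in round $R$, and changes round only by entering a marker of the next round. It therefore visits a marker of round $r$, and different red paths visit different markers. If it visits no junction of round $r$, it occupies the whole round-$r$ part of the track of its marker. Let $S_h$ be the set of $v$ for which track $(h,v)$ is occupied in this way. Then $\sum_h|S_h|\ge n/2\ge\delta Hk/2$.

Let $F_h$ be the set of edges with both endpoints in $S_h$. Deleting one endpoint of each of them from $S_h$ leaves an independent set, so $|F_h|\ge|S_h|-\delta k/4$. Hence
\[
\sum_h|F_h|\ge\delta Hk/4\ge\gamma Hm.
\]
Call a lane \emph{closed} if both blocks of one of its stages are completely occupied by red paths. By Lemma~\ref{lem:tests}(ii), all but at most $\delta|Z|/4$ lanes of round $r$ are closed.

Charge each blue path to the first lane that it enters. A lane is charged at most $B$ times, by the capacity of $J_0$. A blue path charged to a closed lane must leave it before reaching $J_H$. It can do so only from the last vertex of one of the $2H$ blocks. So a closed lane is charged at most $2H$ times. We add up the lanes of bad rounds, the other lanes that are not closed, and the closed lanes. By~\eqref{eq:B}, the number of blue paths is at most
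\[
|Z|RB\left(\frac{2H}{R}+\frac\delta4+\frac{2H}{B}\right)\le 2b\left(\frac\delta8+\frac\delta4+\frac\delta8\right)=\delta b.\qedhere
\]
\end{proof}

\subsection{The Building}

Let $q\ge2$ and $1/\delta\ge q$, and take $(\Gamma,k)$ from Lemma~\ref{lem:is}. The population consists of classes $P_1,\dots,P_q$, where
\[
|P_j|=n_j=\lambda^{j-1}Hk.
\]

We first define a network $\mathcal N$. For $1\le i<j\le q$, let $X_{ij}$ be the network of Lemma~\ref{lem:cross} for $\lambda^{i-1}$ disjoint copies of $\Gamma$, with $a=n_i$ and $b=n_j$. Its red terminals $x,x'$ belong to class $i$, and its blue terminals $y,y'$ belong to class $j$. The \emph{route} of class $j$ is the list
\[
X_{1j},\dots,X_{j-1,j},\ X_{j,j+1},\dots,X_{jq}.
\]
Create \emph{halls} $w_{j,0},\dots,w_{j,q-1}$ of capacity $n_j$. In the $s$-th network of this route, identify the source and the sink of class $j$ with $w_{j,s-1}$ and $w_{j,s}$. Add a \emph{room} $o_j$ of capacity $|P|$ and an arc $o_j\to w_{j,0}$.

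From one network to the next on any route, neither index decreases and their sum increases. So $\mathcal N$ is acyclic, and its paths have at most $2qL_0\lambda^q$ arcs. Let the \emph{level} $\ell(v)$ be twice the largest number of arcs on a path ending at $v$. Rooms have level $0$, and all levels are at most
\[
L=4qL_0\lambda^q.
\]

We now turn $\mathcal N$ into a building graph. Replace each arc $u\to v$ by $|P|$ internally disjoint undirected paths, called \emph{corridors}, of length $\ell(v)-\ell(u)\ge2$. Add one exit of capacity $|P|$. For each $j$, join $w_{j,q-1}$ to the exit by $|P|$ \emph{final corridors of class $j$}, of length $L+j-\ell(w_{j,q-1})$. (This length is at least $2$, since a path of $\mathcal N$ meets at most $2q-3$ networks $X_{ij}$.) All edges and all inner vertices of corridors have capacity $1$. Give the inner vertices consecutive levels, so that every edge not incident with the exit joins two consecutive levels.

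Class $j$ starts in $o_j$, and $t_{\max}\ge L+q$. A person $p\in P_j$ is \emph{on time} in an SES if $\arr(p)\le L+j$. Let $f_j$ be the fraction of $P_j$ that is on time.

\begin{proposition}\label{prop:gap}
If $(\Gamma,k)$ is positive, some SES has $f_1=\dots=f_q=1$. If $(\Gamma,k)$ is negative, every SES has $f_j>2\delta$ for at most one $j$.
\end{proposition}

\begin{proof}
\emph{Positive case.} Concatenate the packings of Lemma~\ref{lem:cross}(i) at the halls. This gives a packing in $\mathcal N$ with $n_j$ paths from $o_j$ to $w_{j,q-1}$ for every $j$. Give each person one such path, a private corridor for each of its arcs, and a private final corridor. If nobody waits, all capacities are respected and class $j$ arrives at time $L+j$. Each edge is used at most once, so the crossing limit holds too.

\emph{Negative case.} Fix an SES. Nobody can be at a non-exit vertex $v$ before time $\ell(v)$. A person who reaches the exit by a final corridor of class $i$ therefore arrives at time $L+i$ or later. So an on-time person of class $j$ uses a final corridor of some class $i\le j$.

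Suppose that $i<j$. The last visit of this person to $w_{i,q-1}$ occurs between the times $\ell(w_{i,q-1})$ and $\ell(w_{i,q-1})+j-i$. These are at most $q$ time points, and the hall has capacity $n_i$. So at most $q\sum_{i<j}n_i$ on-time people of class $j$ use a final corridor of another class.

Call the remaining on-time people \emph{tight}. A tight person of class $j$ must rise by one level in every step before entering the exit. This person traces a directed path of $\mathcal N$ from $o_j$ to $w_{j,q-1}$, and visits each vertex $v$ of that path exactly at time $\ell(v)$. All tight people who visit $v$ are thus there at the same time, whatever their classes. Hence their paths form a packing. In particular, at most $q\sum_{i<j}n_i$ tight people of class $j$ visit a hall of a class below $j$. Call the other tight people of class $j$ \emph{regular}. Since $\lambda\ge4/\delta^2\ge 4q/\delta$, the number of on-time people of class $j$ who are not regular is at most
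\begin{equation}\label{eq:irr}
2q\sum_{i<j}n_i\le\frac{4q\,n_j}{\lambda}\le\delta n_j.
\end{equation}

We claim that a regular person of class $j$ visits only halls of class $j$. Otherwise, the first other hall on the path has some class $j'>j$, and it is the blue sink of $X_{jj'}$. Both indices of the next network on the route of class $j'$, if there is one, exceed $j$. Indices never decrease along a path. So the path meets no further hall of class $j$, although it must end at $w_{j,q-1}$. This proves the claim.

It follows that, for $i<j$, the regular people of classes $i$ and $j$ give a packing of red and blue paths in $X_{ij}$. If $f_i>2\delta$ and $f_j>2\delta$, then by~\eqref{eq:irr} this packing has more than $\delta n_i$ red paths and more than $\delta n_j$ blue paths. This contradicts Lemma~\ref{lem:cross}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $1/\delta>2q^2/\varepsilon$ and construct the building above. Put $D=L+q$ and $t_{\max}=D+|P||V|$, so that the instance is sheltered. A person $p\in P_j$ has the delay
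\[
\tau_p=\begin{cases}q-j&\text{with probability }\lambda^{1-j},\\ D&\text{otherwise.}\end{cases}
\]
The deadline and the types depend only on $q$ and $\varepsilon$. The construction takes time polynomial in $|\varphi|$ and $\lambda^q$.

Nobody starts at the exit. So a person of class $j$ contributes $\lambda^{1-j}$ to~\eqref{eq:value} when on time, and $0$ otherwise. Hence
\[
\mathbb E[N_{es}(D)]=n_1(f_1+\dots+f_q).
\]
By Proposition~\ref{prop:gap}, $\OPT=qn_1$ if $\varphi$ is satisfiable, and $\OPT\le(1+2q\delta)n_1$ if it is not. The ratio of these bounds is $q/(1+2q\delta)\ge q-2q^2\delta>q-\varepsilon$.
\end{proof}

Because $\lambda$ is polynomial in $1/\delta$, the number of types may grow with the input.

\begin{corollary}\label{cor:many}
With an unrestricted number of types, \EP\ on sheltered instances is NP-hard to approximate within $c_1\log|P|/\log\log|P|$, for some constant $c_1>0$.
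\end{corollary}

\begin{proof}
Let $n=|\varphi|$ be large. Use the same reduction with $q=\lfloor\log n/\log\log n\rfloor$ and $\delta=1/q$. Then $\lambda^q=q^{O(q)}=n^{O(1)}$, so the reduction is polynomial and $|P|\le n^{O(1)}$. The gap is at least $q/(1+2q\delta)=q/3$.
\end{proof}

The next corollary keeps all three restrictions of Corollary~2 in~\cite{MPPS}.

\begin{corollary}\label{cor:det}
Suppose that $c(e)=d(e)=1$ for every edge, there is one exit, two vertices are initially occupied, and every delay is deterministic and equal to $0$ or $1$. For some constants $c_2,c_3>0$, \EP\ is NP-hard to approximate
\begin{enumerate}
\item[(i)] within $1+c_2$ on sheltered instances;
\item[(ii)] within $|P|^{c_3}$ if $t_{\max}$ is unrestricted, even when an SES is known to exist.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Take $q=2$, $\delta=1/4$, $D=L+2$ and $t_{\max}=D+|P||V|$. Give class $j$ the delay $2-j$. The value of an SES is then the number of people on time. By Proposition~\ref{prop:gap}, the optimum is either $|P|=(1+\lambda)n_1$ or at most $|P|-n_1/2$. Here $\lambda$ is an absolute constant.

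(ii) Take $q=2$ and $\delta=1/|\varphi|<1/2$. Add $|P|$ corridors of length $L+2$ from $o_1$ to the exit. Put $D=L+1$ and $t_{\max}=L+2$. An SES exists: class $1$ takes the new corridors, and class $2$ takes the blue paths of Lemma~\ref{lem:cross}(i). Nobody who reaches the exit by a new corridor is on time, so the proof of Proposition~\ref{prop:gap} still applies.

Give class $1$ the delay $0$ and class $2$ the delay $1$. Every planned arrival is at time $L+1$ or later, so the value of an SES is $f_1n_1$. The choice of $t_{\max}$ forces $f_2=1$. Hence the optimum is either $n_1$ or at most $2\delta n_1$. The gap is $|\varphi|/2$, and $|P|\le|\varphi|^{O(1)}$.
\end{proof}

\section{Approximating the Evacuation Problem}

\subsection{A Matching Algorithm}

We use a time-expanded network~\cite{FF}. It has a node $(\pi,t)$ of capacity $c(\pi)$ for each place $\pi$ and time $t$. There is an arc $(\pi,t)\to(\pi',t+1)$ when $\pi=\pi'$, and when one of the two places is an edge incident with the other. For each edge $e=uv$ and each step there is also a \emph{gate}, with arcs from $(u,t),(v,t)$ and arcs to $(u,t+1),(v,t+1)$. Its capacity is $c(e)$ if the crossing limit is imposed, and $|P|$ otherwise. Delete all arcs that leave copies of exits. Finally, give each person a private \emph{start node} of capacity $1$, with an arc to that person's initial place at time $0$.

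A \emph{routing} of $Q\subseteq P$ is a packing that has, for each $p\in Q$, one path from the start node of $p$ to a copy of an exit.

\begin{lemma}\label{lem:route}
(i) Every SES gives a routing of $P$ with the same arrival times, and conversely.
(ii) In a sheltered instance, every routing of a set $Q$ with arrival times at most $D$ extends in polynomial time to an SES with the same arrival times on $Q$.
\end{lemma}

\begin{proof}
(i) Cut each itinerary when it reaches an exit, and send each edge crossing through its gate. Conversely, read a path that returns from a gate to the same vertex as waiting, and keep people at the exits after they arrive.

(ii) The people outside $Q$ stay until time $D$ at their initial vertices, which have capacity at least $|P|$. They then leave one at a time along shortest paths. This takes at most $|P||V|$ steps and respects all capacities.
\end{proof}

\begin{theorem}\label{thm:alg}
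(i) With one type, and in particular under DBM, \EP\ can be solved exactly in polynomial time. The same holds under NEBM.
(ii) On sheltered instances with $q$ types, \EP\ has a polynomial-time $q$-approximation.
\end{theorem}

\begin{proof}
(i) All people have the same function $u$ in~\eqref{eq:value}. Put one unit of supply at each start node, and join each exit copy at time $t$ to a common sink at cost $-u(t)$. By Lemma~\ref{lem:route}(i), an integral minimum-cost flow gives an optimal SES, and there is no feasible flow only if there is no SES. Under NEBM, the population follows $es$ with a fixed probability. Otherwise it follows shortest paths that do not depend on $es$. So it suffices to solve the case of delay $0$.

(ii) For each type, use a minimum-cost flow to find a routing of a subset of its people, with arrival times at most $D$, that maximizes their total contribution to~\eqref{eq:value}. In an optimal SES, the people of some type who arrive by time $D$ contribute at least $\OPT/q$, and they form such a routing. Extend the best of the $q$ routings by Lemma~\ref{lem:route}(ii).
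\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:alg} together show that, unless P${}={}$NP, the best ratio on sheltered instances with $q$ types is exactly $q$.

\subsection{Algorithms for Many Types}

\begin{lemma}\label{lem:halve}
Suppose that some people are given individual deadlines, which take at most $q$ values. Let $N^*$ be the largest number of them that can be routed by their deadlines. In polynomial time one can route at least $N^*/\lceil\log_2(q+1)\rceil$ of them by their deadlines.
\end{lemma}

\begin{proof}
Cap all capacities at $|P|$, and replace each node by as many copies as its capacity. Packings then become sets of node-disjoint paths. Label each start node by the rank of its deadline. Label an exit copy at time $t$ by the rank of the smallest deadline that is at least $t$, if there is one. A path from a labeled start node to a labeled exit copy meets its deadline exactly when its last label is at most its first. Call such a path \emph{valid}.

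We give an $h$-approximation for any subnetwork whose labels lie in an interval of $2^h-1$ integers. For $h=0$ there is nothing to route. Otherwise let $\theta$ be the middle of the interval. Let $A$ be the set of start nodes with label at least $\theta$, and let $A'$ be the set of exit copies with label at most $\theta$. By Menger's theorem, one maximum flow computation gives an $A$--$A'$ separator $S$ and $|S|$ disjoint $A$--$A'$ paths. All these paths are valid.

Delete $S$. Let $U$ be the set of nodes now reachable from $A\setminus S$, and let $U'$ be the set of remaining nodes. Then $U\cap A'=\emptyset$. Consider a valid path that avoids $S$. If it starts in $A$, it lies in $U$, and so both its labels exceed $\theta$. Otherwise both its labels are below $\theta$. It then ends in $A'$, and so it lies in $U'$.

Recurse on $U$ with only the labels above $\theta$, and on $U'$ with only the labels below $\theta$. The two answers are disjoint. Let $n$ be their total size. By induction, the optimum is at most $|S|+(h-1)n\le h\max\{|S|,n\}$, so we return the larger of the two families. Starting from $h=\lceil\log_2(q+1)\rceil$, we compute $O(q)$ maximum flows.
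\end{proof}

\begin{theorem}\label{thm:log}
On sheltered instances with $q$ types, \EP\ can be approximated in polynomial time
\begin{enumerate}
\item[(i)] within $\lceil\log_2(q+1)\rceil$ if all delays are deterministic;
\item[(ii)] within $4\lceil\log_2(2|P|)\rceil\lceil\log_2(q+1)\rceil=O(\log^2|P|)$ in general.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:halve} with the deadlines $D-\tau_p$, and then Lemma~\ref{lem:route}(ii).

(ii) Let $W$ be the maximum over $p$ of $u_p(t_p)$, where $t_p$ is the distance from $p$ to the nearest exit. No person can contribute more than $W$, and we may assume that $W>0$. By Lemma~\ref{lem:route}(ii), $\OPT\ge W$. Put $s=\lceil\log_2(2|P|)\rceil$, and let $W_i=2^{-i}W$ for $i\in[s]$. In the $i$-th subproblem, the deadline of $p$ is the last time $t\ge0$ with $u_p(t)\ge W_i$. People with no such time are omitted. These deadlines are at most $D$ and take at most $q$ values. Let $N_i^*$ be the optimum of this subproblem.

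In an optimal SES, the people who contribute at most $W_s$ each account for at most $W/2\le\OPT/2$ in total. At most $N_i^*$ people have a contribution in $(W_i,2W_i]$. So $\OPT/2\le\sum_i2W_iN_i^*$, and some $i$ has $W_iN_i^*\ge\OPT/(4s)$. Apply Lemmas~\ref{lem:halve} and~\ref{lem:route}(ii) to every subproblem, and return the best SES.
\end{proof}

\section{Conclusions}

Behavior-based evacuation is hard even when evacuees follow their routes faithfully and differ only in when they start. On sheltered instances with unit travel times and a fixed number $q$ of types, we have determined the best polynomial-time ratio: it is $q$, unless P${}={}$NP. Randomness in the delays is essential to this bound for $q\ge3$, since deterministic delays admit a smaller ratio.

Three questions remain open. We have not determined the exact threshold for deterministic delays. For unboundedly many types, a gap remains between Corollary~\ref{cor:many} and Theorem~\ref{thm:log}. Finally, our lower bounds apply to the full model of~\cite{MPPS}, but our algorithms assume unit travel times. A bound on the total number of people inside a long edge is not an ordinary flow constraint, and we have not extended the algorithms to such edges.

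\end{document}
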